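# THE KERNELS THAT ADMIT DUALITY IN HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Eisenberg [1] extended the duality theorem of linear programming to homogeneous concave and convex objectives, keeping the bilinear form that couples the two programs. We determine exactly which continuous functions on finite-dimensional orthants, homogeneous in each variable, can replace that form in his Theorem 1. It will follow that such a function must be convex-concave unless it factors as $f(x)g(y)$ on some open set.

By a *kernel* we mean a continuous function $c:R^m_+\times R^n_+\to R$ that is positively homogeneous of degree one in each variable.\* Given $\phi:R^m_+\to R$ and $\psi:R^n_+\to R$, put

$$
(1)\qquad
\begin{aligned}
X&=\{x\in R^m_+ \mid c(x,y)\le\psi(y)\ \text{ all } y\in R^n_+\},\\
Y&=\{y\in R^n_+ \mid c(x,y)\ge\phi(x)\ \text{ all } x\in R^m_+\}.
\end{aligned}
$$

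Let $N=\{x\mid c(x,\cdot)\le0\}$ and $M=\{y\mid c(\cdot,y)\ge0\}$. Eisenberg's two hypotheses then read as follows.

**Assumption $A_1$.** The functions $-\phi$ and $\psi$ are continuous, convex and positively homogeneous.

**Assumption $A_2$.** $\phi<0$ on $N\setminus\{0\}$, and $\psi>0$ on $M\setminus\{0\}$.

Call $c$ *admissible* if, for every pair $(\phi,\psi)$ satisfying $A_1$ and $A_2$,

$$
(2)\qquad \max_{x\in X}\phi(x)=\min_{y\in Y}\psi(y),\quad\text{both being attained.}
$$

On $X\times Y$ we always have $\phi(x)\le c(x,y)\le\psi(y)$. Thus (2) asserts that there is a *solution*, that is, a pair $(x,y)\in X\times Y$ with $\phi(x)=\psi(y)$. The common number is its *value*.

Theorem 1 of [1] says that $xAy$ is admissible. Homogeneous duality was carried to infinite dimensions by Schechter [6] and Gwinner [3]. The closest earlier work is that of Nozawa [5], which allows a coupling sublinear in one variable and superlinear in the other. Convexity is relaxed in the minimax theorems of Fan [2] and Sion [7], and a different dual for non-convex homogeneous programs is studied in [8]. These works give sufficient conditions on the coupling. We know of no earlier condition that is both necessary and sufficient for admissibility.

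---

\* For $x\ge0$, $|x|$ is the sum of the coordinates and $\|x\|$ is the Euclidean norm. We write $\Delta=\{x\in R^m_+\mid |x|=1\}$ and $s_\pm=\max(\pm s,0)$. Neighborhoods are open and relative to the orthants. *Convex-concave* means convex in $x$ and concave in $y$. *Transposition* exchanges $x$ with $y$ and replaces $(c,\phi,\psi)$ by $(-c,-\psi,-\phi)$; it preserves $A_1$, $A_2$ and (2).

---

Some condition on $c$ is needed. Let $m=n=2$, $s=x_1-x_2$, $t=y_1-y_2$, and

$$c=s_+t_+-s_-t_-,\qquad \phi=x_1-2x_2,\qquad \psi=2y_1-y_2 .$$

Here $N=\{s\le0\}$ and $M=\{t\ge0\}$, so $A_1$ and $A_2$ hold. But $X=\{s\le-1\}$ and $Y=\{t\ge1\}$, so the maximum is $-2$ and the minimum is $2$.

The right condition concerns the segments on which convexity fails. Call $[p,q]\subset R^m_+$ an *arch at $y_0$* if

$$c((1-s)p+sq,\,y_0)>(1-s)c(p,y_0)+s\,c(q,y_0),\qquad 0<s<1.$$

The ends of an arch are linearly independent, and multiplying them by positive numbers gives another arch. Its *end values* are $c(p,y_0)$ and $c(q,y_0)$. It is *proper* if their product is positive. The arches of the transposed kernel, called *$y$-arches*, are the segments on whose interior $c(x,\cdot)$ lies strictly below its chord.

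**Assumption $A_3$.** For every $y_0$ and every arch $[p,q]$ at $y_0$:

I) The end values do not have opposite signs.

II) If the arch is proper, then for all $y$ near $y_0$ the function $c(\cdot,y)$ is, on $[p,q]$, a multiple of $c(\cdot,y_0)$.

III) If $c(p,y_0)\ne0=c(q,y_0)$, then $q\in N$.

The same three conditions hold for the transposed kernel.

We shall prove that **a kernel is admissible if and only if it satisfies $A_3$** (Theorems 1 and 2). No differentiability or sign condition is imposed. A convex-concave kernel has no arches of either kind, so it satisfies $A_3$. The example above violates only (III).

One construction will be used repeatedly. Let $f=c(\cdot,y_0)$, and let $\ell$ be affine on a segment, with $f\le\ell$ at both ends and $f(z)>\ell(z)$ at some point $z$ of it. The closure of the component of $\{f>\ell\}$ containing $z$ is an arch, and $f=\ell$ at its ends. We say that $\ell$ *cuts off* this arch at $z$.

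The sufficiency of $A_3$ rests on five lemmas. If $C\subset R^m_+$ and $D\subset R^n_+$ are closed convex cones, the problem *on $C\times D$* is obtained by putting them in place of the orthants in the definitions of $X,Y,N,M$.

**Lemma 1.** *Let $(\phi,\psi)$ satisfy $A_1$, and satisfy $A_2$ on $C\times D$. Let $(\phi'_k,\psi'_k)$ satisfy $A_1$ and converge to $(\phi,\psi)$ uniformly on bounded sets. Put*

$$\phi_k=\phi'_k-k\operatorname{dist}(\cdot,C),\qquad \psi_k=\psi'_k+k\operatorname{dist}(\cdot,D).$$

*Then $(\phi_k,\psi_k)$ satisfies $A_1$ and $A_2$ on the orthants for large $k$. Any sequence of solutions $(x_k,y_k)$ for these pairs is bounded, and its limit points are solutions for $(\phi,\psi)$ on $C\times D$.*

**Proof.** Along no subsequence can there be points $z_k\in\Delta$ with $\liminf\phi_k(z_k)\ge0$ and $\limsup c(z_k,y)\le0$ for all $y\in D$. Indeed, a limit point would lie in $C$ and violate $A_2$ on $C\times D$. This observation and its transpose give the first assertion.

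Let $v_k$ be the value of $(x_k,y_k)$, so that

$$(3)\qquad \psi'_k(y_k)\le v_k\le\phi'_k(x_k).$$

Consider a subsequence on which $v_k$ is bounded below. The observation, applied to $x_k/|x_k|$, shows that $x_k$ is bounded. Then $v_k$ is bounded above by (3), and the transposed observation shows that $y_k$ is bounded. The argument is symmetric if $v_k$ is bounded above. Treating the terms with $v_k\ge0$ and $v_k<0$ separately, we see that $x_k,y_k,v_k$ are all bounded.

The two distance terms are therefore bounded, so a limit point $(x,y)$ lies in $C\times D$. It is feasible there, and $\psi(y)\le\phi(x)$ by (3). q.e.d.

Taking the whole orthants for $C$ and $D$, we see that solutions pass to the limit whenever the limiting pair satisfies $A_2$. Taking $\phi'_k=\phi$ and $\psi'_k=\psi$, we see that for an admissible kernel every problem satisfying $A_1$, and $A_2$ on $C\times D$, has a solution there.

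**Lemma 2.** *Let $[p,q]$ be a proper arch at $y_0$. Suppose that (II) holds for this segment at every $y$ for which $c(\cdot,y)$ is, on $[p,q]$, a positive multiple of $c(\cdot,y_0)$. Let $z\in[p,q]$, and let $W\ni y_0$ be a connected set on which $c(z,\cdot)$ has no zero. Then*

$$(4)\qquad c(x,y)\,c(z,y_0)=c(x,y_0)\,c(z,y),\qquad x\in[p,q],\ y\in W.$$

**Proof.** The set of $y\in W$ satisfying (4) for all $x\in[p,q]$ is closed in $W$ and contains $y_0$. At each of its points $c(\cdot,y)$ is a positive multiple of $c(\cdot,y_0)$ on $[p,q]$, because $c(z,\cdot)$ has constant sign on $W$. By (II) the set is also open in $W$. q.e.d.

In the next three lemmas we assume $A_1$, $A_2$, $A_3$, and that $\phi$ is strictly concave on $\Delta$. A *contact* of $y\in Y$ is a point $x\in\Delta$ with $c(x,y)=\phi(x)$. We call $y$ *regular* if $\phi>0$ at all its contacts.

**Lemma 3.** *Suppose $c(x,y)\ge\phi(x)$ whenever $\phi(x)>0$, with equality at one such point $x^*$. Then $y\in Y$ and $y$ is regular. Moreover $[x^*,x]$ is a proper arch at $y$ for every contact $x$ off the ray of $x^*$.*

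**Proof.** Put $f=c(\cdot,y)$ and suppose $f(x)<\phi(x)$. Then $\phi(x)\le0$, so the chord $\ell$ of $f$ over $[x^*,x]$ vanishes at an interior point $z$. By concavity $\phi(z)>\ell(z)=0$, whence $f(z)>0$. The arch cut off by $\ell$ at $z$ violates (I). Thus $y\in Y$.

If $x$ is a contact off the ray of $x^*$, then $[x^*,x]$ is an arch by strict concavity. By (I), $\phi(x)\ge0$. Equality would give $x\in N$ by (III), contrary to $A_2$. q.e.d.

**Lemma 4.** *If a regular point $y^*$ minimizes $\psi$ on $Y$, and $v=\psi(y^*)>0$, then (2) holds.*

**Proof.** The set $Z$ of contacts of $y^*$ is compact. It is non-empty, since otherwise $(1-\varepsilon)y^*\in Y$ for small $\varepsilon$. Let $x^*$ be a multiple of a contact with $\phi(x^*)=c(x^*,y^*)=v$. We show that $x^*\in X$.

Suppose $c(x^*,y_1)>\psi(y_1)$. Put $y_t=(1-t)y^*+ty_1$ and $h(t)=c(x^*,y_t)$. Let $E\subset[0,1]$ be the closed set where $h$ equals its least concave majorant. It contains $0$ and $1$, and

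$$(5)\qquad h(t)\ge(1-t)v+t\,h(1)>\psi(y_t),\qquad t\in E,\ t>0.$$

*Case 1: $E$ has a least positive element $s$.* Then $[y^*,y_s]$ is a $y$-arch at $x^*$, so $h(s)\ge0$ by (I). If $h(s)=0$, then $y_s\in M$ by (III), while $\psi(y_s)<0$ by (5), contrary to $A_2$. Hence $\rho=h(s)/v>0$.

The function $c(\cdot,y^*)$ is positive on the convex set $\{\phi>0\}$. By the transpose of Lemma 2, $c(\cdot,y_s)=\rho\,c(\cdot,y^*)$ on that set. Lemma 3 gives $y_s/\rho\in Y$. But $\psi(y_s/\rho)<v$ by (5), a contradiction.

*Case 2: $E$ has arbitrarily small positive elements.* Choose $0<\delta<\min_Z\phi$, and let $B$ be the compact convex set $\{x\in\Delta\mid\phi(x)\ge\delta\}$. Take $s\in E$ positive and so small that $c>0$ on $B\times[y^*,y_s]$. By Lemmas 3 and 2,

$$c(x,y_s)=\frac{h(s)}{v}\,\phi(x),\qquad x\in Z.$$

Choose $\kappa>0$ with $\psi(y_s)<\kappa v<h(s)$. Then $c(\cdot,y_s)>\kappa\phi$ on a neighborhood $U\subset B$ of $Z$ in $\Delta$.

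Let $t=\theta s\in E$ with $0<\theta<1$. We claim that

$$c(x,y_t)\ge(1-\theta)c(x,y^*)+\theta\,c(x,y_s),\qquad x\in B.$$

Otherwise $y_t$ is interior to a proper $y$-arch at $x$ contained in $[y^*,y_s]$. The transpose of Lemma 2, with $W=B$, makes this a $y$-arch at $x^*$ as well. That is impossible for $t\in E$.

It follows that $c(\cdot,y_t)\ge(1-\theta+\theta\kappa)\phi$ on $U$. For small $\theta$ this also holds on the compact set $\Delta\setminus U$, where $c(\cdot,y^*)>\phi$. Thus $y_t/(1-\theta+\theta\kappa)\in Y$. But

$$\psi(y_t)\le(1-\theta)v+\theta\psi(y_s)<(1-\theta+\theta\kappa)v,$$

again contradicting minimality. q.e.d.

**Lemma 5.** *If $(\phi,\psi)$ has a solution of positive value, then so does $(\phi+\alpha|x|,\ \psi+\beta|y|)$ for all $\alpha,\beta$ sufficiently near $0$.*

**Proof.** Let $(x^*,y^*)$ be a solution of value $v>0$. Every minimizer $y$ of $\psi$ on $Y$ has $c(x^*,y)=\phi(x^*)$, and so is regular by Lemma 3. In particular $c(\cdot,(1+\varepsilon)y^*)>\phi$ on $\Delta$ for all small $\varepsilon>0$.

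Let $(\alpha_k,\beta_k)\to0$, with corresponding $\phi_k,\psi_k,Y_k$. For large $k$, $A_2$ holds and $Y_k$ is non-empty, and $\limsup_k\inf_{Y_k}\psi_k\le v$. The sets $\{y\in Y_k\mid\psi_k(y)\le v+1\}$ are uniformly bounded for large $k$, since otherwise a limiting direction would lie in $M$ and have $\psi\le0$.

Hence minimizers $y_k$ exist, and their limit points minimize $\psi$ on $Y$. So $\psi_k(y_k)\to v$. Also $y_k$ is regular for large $k$, since otherwise some limit point would have a contact with $\phi\le0$. Lemma 4 now applies. q.e.d.

**Theorem 1.** *Every kernel satisfying $A_3$ is admissible.*

**Proof.** Let $(\phi,\psi)$ satisfy $A_1$ and $A_2$. By Lemma 1 it is enough to treat $\phi-\|x\|/k$ and $\psi+\|y\|/k$. We may thus suppose that $\phi$ and $-\psi$ are strictly concave on the unit simplices. We shall prove:

$$(6)\qquad \text{either (2) holds, or }\ \psi(y)\le0\ \text{ for some } y\in Y.$$

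This suffices. If (2) failed, then (6) and its transpose would give $(x,y)\in X\times Y$ with $0\le\phi(x)\le\psi(y)\le0$, which is a solution.

If $\phi\le0$, take $y=0$ in (6). Otherwise $\tau_0=\max_\Delta\phi$ is positive and is attained at a single point $\hat x$. By $A_2$ there is a $\hat y$ with $c(\hat x,\hat y)>1$. Choose $K>0$ so that $\psi+K|y|$ is positive for $y\ne0$. For small $\varepsilon>0$ consider the pair

$$\phi-(\tau_0-\varepsilon)|x|,\qquad \psi+K|y|.$$

The point $\varepsilon\hat y$ is feasible. Indeed, $c(\cdot,\varepsilon\hat y)\ge\varepsilon$ on a fixed neighborhood of $\hat x$, and on the rest of $\Delta$ the first function stays below a negative constant. Hence there is a minimizer $y_\varepsilon$, with $y_\varepsilon/\varepsilon$ bounded and $c(\hat x,y_\varepsilon/\varepsilon)\ge1$.

By uniform continuity $c(\cdot,y_\varepsilon)>0$ on a neighborhood of $\hat x$ independent of $\varepsilon$. The contacts of $y_\varepsilon$ satisfy $\phi=\tau_0+O(\varepsilon)$ and so tend to $\hat x$. Thus $y_\varepsilon$ is regular for small $\varepsilon$, and Lemma 4 gives a solution of positive value. Fix such an $\varepsilon<\tau_0$.

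Now follow the pairs $(\phi-\tau|x|,\ \psi+\beta|y|)$ along a path with two legs. On the first, $\beta=K$ and $\tau$ decreases from $\tau_0-\varepsilon$ to $0$. On the second, $\tau=0$ and $\beta$ decreases from $K$ to $0$. All these pairs satisfy $A_2$, and $y=0$ is feasible for none of them.

If they all have solutions of positive value, then (2) holds. Otherwise, by Lemma 5, there is a first pair that does not. By Lemma 1 it has a solution $(x,y)$ of value $0$. Since $y\ne0$, this pair is not on the first leg. Hence $y\in Y$ and $\psi(y)\le0$, proving (6). q.e.d.

We turn to the converse. **From here through Theorem 2 the kernel is assumed admissible.**

**Lemma 6.** *Condition (I) holds. Consequently the non-zero values of $c(\cdot,y_0)$ on an arch at $y_0$ all have the same sign.*

**Proof.** Put $f=c(\cdot,y_0)$. If (I) fails, rescale so that $f(p)=1$ and $f(q)=-1$, and let $\ell$ be linear with the same values at $p,q$. Take $C=\operatorname{cone}(p,q)$, $D=R_+y_0$, $\phi=\ell+\varepsilon|x|$ and $\psi=|y|$. On $C\cap\Delta$, $f\le0$ implies $\ell<0$, so $A_2$ holds on $C\times D$ for small $\varepsilon>0$. Yet feasibility of $\mu y_0$ requires $\mu>1$ at $p$ and $\mu<1$ at $q$. This contradicts Lemma 1.

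If both end values of an arch are non-negative, then $f>0$ inside it. Otherwise we may suppose $f(p)<0$ and $f(q)\le0$. If $f(z)>0$ at an interior point, the affine function equal to $f(p)$ at $p$ and to $0$ at $z$ cuts off an arch violating (I). q.e.d.

The main difficulty is (II), because $c$ may be nowhere differentiable. For a segment $[p,q]$ with independent ends write

$$x(s)=(1-s)p+sq,\qquad F(s,y)=c(x(s),y).$$

A *tent* under a function $f$ on $[a,b]$ is a concave function $T$ with exactly two affine pieces and no zero, such that $T=f$ at $a,b$ and $T<f$ on $(a,b)$. A segment carrying a tent is a proper arch. Extending $T$ homogeneously shows that it still carries a tent after its ends are rescaled.

**Lemma 7.** *Let $T$ be a tent under $F(\cdot,y_0)$ on $[a,b]$. For every $y$ near $y_0$, some positive multiple of $T$ is a tent under $F(\cdot,y)$ on $[a,b]$.*

**Proof.** Let $\sigma=\pm1$ be the sign of $T$. Let $\ell_1,\ell_2$ be its affine pieces, on $[a,r]$ and $[r,b]$ respectively. For $a'\in[a,a+\delta]$ and $b'\in[b-\delta,b]$ put

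$$u_{a'}(y)=\min_{a'\le s\le r}\frac{F(s,y)}{|T(s)|},\qquad w_{b'}(y)=\min_{r\le s\le b'}\frac{F(s,y)}{|T(s)|}.$$

These functions are continuous and positively homogeneous, and $u_a(y_0)=w_b(y_0)=\sigma$.

Fix an interval $J$ about $r$ on which $F(\cdot,y_0)/|T|$ exceeds $\sigma$ by a positive constant. For $\kappa$ near $1$, the function $T_\kappa=\min(\ell_1,\kappa\ell_2)$ equals $T$ to the left of $J$ and $\kappa T$ to the right of $J$. Under small changes of $\kappa,y,a',b'$, the points of $J$ do not compete for the minima.

We can therefore choose an interval $K$ about $1$, and then $\delta>0$ and a convex neighborhood $V$ of $y_0$, with the following properties. For all $a',b'$ as above, $\kappa\in K$ and $y\in V$, the quantities $T_\kappa$, $u=u_{a'}$ and $w=w_{b'}$ have sign $\sigma$, the ratio $w/u$ lies in $K$, and

$$(7)\qquad \min_{a'\le s\le r}\frac{F(s,y)}{|T_\kappa(s)|}=u(y),\qquad \min_{r\le s\le b'}\frac{F(s,y)}{|T_\kappa(s)|}=\frac{w(y)}{\kappa}.$$

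We claim that $w/u$ is constant on $V$. Suppose it has different values at $y_0$ and $y_1\in V$, which are then linearly independent. Let $\kappa$ lie strictly between these values, so that $u-w/\kappa$ has opposite signs at $y_0$ and $y_1$. Put $y_t=(1-t)y_0+ty_1$ and $\mu=\min(u,w/\kappa)$. For $\theta\in R$ let $\psi_\theta$ be linear with

$$\psi_\theta(y_t)=\theta t+\max_{0\le\tau\le1}\,[\mu(y_\tau)-\theta\tau].$$

Thus $\psi_\theta\ge\mu$ on $[y_0,y_1]$, with equality somewhere.

Take $C=\operatorname{cone}(x(a'),x(b'))$ and $D=\operatorname{cone}(y_0,y_1)$. Let $\phi$ extend $T_\kappa$ as a minimum of two linear functions. The pair $(\phi,\psi_\theta)$ satisfies $A_2$ on $C\times D$. For $\sigma=1$ this is because $c$ and $\psi_\theta$ are positive at non-zero arguments. For $\sigma=-1$ it is because $\phi$ and $\mu$ are negative there.

By (7) the dual feasible set is $\{y\in D\mid\mu(y)\ge\sigma\}$, and the minimum of $\psi_\theta$ on it is $\sigma$. Lemma 1 supplies a primal feasible point with $\phi=\sigma$. It has the form $x(s)/|T_\kappa(s)|$, so by (7)

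$$\psi_\theta\ge u\ \text{ on }[y_0,y_1]\qquad\text{or}\qquad \psi_\theta\ge w/\kappa\ \text{ on }[y_0,y_1].$$

We now use a connectedness device familiar from proofs of minimax theorems (see [4]). Each alternative holds on a closed set of $\theta$. We have $\psi_\theta(y_0)\to\mu(y_0)$ as $\theta\to+\infty$, and $\psi_\theta(y_1)\to\mu(y_1)$ as $\theta\to-\infty$. Since $u>\mu$ at one end and $w/\kappa>\mu$ at the other, neither closed set is all of $R$. Hence both alternatives hold for some $\theta$. At a point $y_t$ where this $\psi_\theta$ touches $\mu$ we have $u=w/\kappa=\psi_\theta$. Thus $t=t_\kappa$ lies in $(0,1)$.

Let $\hat u,\hat w$ be the least concave majorants of $u(y_t),w(y_t)$ on $[0,1]$. They have sign $\sigma$ and do not depend on $\kappa$. The affine function $\psi_\theta(y_t)$ lies above both $\hat u$ and $\hat w/\kappa$ and touches both at $t_\kappa$. So $Q=\hat w/\hat u$ satisfies $Q(t_\kappa)=\kappa$. Also $Q'(t_\kappa)=0$, unless $t_\kappa$ is one of the countably many points where $\hat u$ or $\hat w$ is not differentiable.

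As $\kappa$ ranges over an interval, $Q$ maps $\{Q'=0\}$ onto a set of positive measure. This is impossible for a locally Lipschitz function on $(0,1)$. The claim follows.

In particular $u_a=w_b$ on $V$, so $F(\cdot,y)\ge|u_a(y)|\,T$ on $[a,b]$. Moreover $u_{a'}/u_a$ is constant on $V$. For $a'>a$ the inequality $u_{a'}>u_a$ holds at $y_0$, hence throughout $V$. Thus the minimum defining $u_a(y)$ is attained at $a$ and nowhere else. The same argument applies at $b$. q.e.d.

**Lemma 8.** *Condition (II) holds.*

**Proof.** Suppose first that $[p,q]$ carries a tent at $y_0$, and rescale so that its end values are equal. By Lemma 7 there is a convex neighborhood $V$ of $y_0$ on which

$$0\ne F(0,y)=F(1,y)<F(s,y),\qquad 0<s<1.$$

Fix $y\in V$, and put $f=F(\cdot,y)$ and $\lambda_0=f(0)$. By Lemma 6 every non-zero value of $f$ has the sign of $\lambda_0$.

For points where $f\ne0$, write $s\sim s'$ if $F(s,\cdot)/F(s',\cdot)$ is constant near $y$. This is an equivalence relation, and by Lemma 7 the ends of any tent under $f$ are equivalent. Call $a\in(0,1)$ a *left foot* if $f(a)\ne0$ and $f\ge f(a)$ on some interval $[a,a+\eta]$ with $\eta>0$. Define *right foot* symmetrically. We show that all feet are equivalent.

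Let $0<r<1$, and let $\lambda>\lambda_0$ be non-zero with $f\ge\lambda$ near $r$. Draw the line from $(r,\lambda)$ to $(1,\lambda_0)$. Let $b=b(r,\lambda)$ be the first point after $r$ at which it meets the graph of $f$; then $f(b)<\lambda$. Define $a(r,\lambda)$ in the same way from the line to $(0,\lambda_0)$. We have

$$(8)\qquad a\sim b\quad\text{if}\quad a<r,\ \ f\ge f(a)\text{ on }[a,r],\ \text{ and }\ f(b)<f(a)\le\lambda .$$

To see this, choose a point of the first line whose height is strictly between $f(b)$ and $f(a)$. Join $(a,f(a))$ to that point, and continue along the line to $(b,f(b))$. The first piece descends and passes below $(r,\lambda)$. It therefore lies under $f$ and has the larger slope, so the two pieces form a tent.

For $\lambda_0<\lambda<f(r)$ let $e(r,\lambda)$ be the last point before $r$ at which $f=\lambda$. Fix $\lambda_1$ in this range and take $\lambda>\lambda_1$ close to it. Then $f>\lambda$ on an interval about $r$ independent of $\lambda$, so $f(b(r,\lambda))<\lambda_1$ if $\lambda$ is close enough. By (8), $e(r,\lambda')\sim b(r,\lambda)$ for all $\lambda'$ near $\lambda_1$.

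The class of $e(r,\lambda)$ is thus locally constant in $\lambda$, and so independent of $\lambda$. It is also independent of $r$, since $e(r,\lambda)=e(r',\lambda)$ for $\lambda$ near $\lambda_0$. By (8) this class contains every $b(r,\lambda)$. It contains every left foot $a$ too, by (8) with $\lambda=f(a)$ and $r$ slightly larger than $a$.

Symmetrically, one class contains all right feet and all the points $a(r,\lambda)$. For $\lambda<f(r)$ the two lines from $(r,\lambda)$ form a tent, so $a(r,\lambda)\sim b(r,\lambda)$. The two classes therefore coincide.

We next need one point that is a foot for all $y$ near $y_0$. At $y_0$ choose $r$ and $\lambda_0<\lambda<f(r)$, and put $a_0=e(r,\lambda)$. The horizontal segment from $(a_0,\lambda)$ to $(r,\lambda)$, continued along the line as far as $b(r,\lambda)$, is a tent. By Lemma 7 we may shrink $V$ so that $a_0$ is a left foot of $F(\cdot,y)$ for every $y\in V$.

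For a non-degenerate compact interval $I\subset(0,1)$ put

$$G(y)=\min_{s\in I}\frac{F(s,y)}{|F(a_0,y)|},\qquad y\in V.$$

If $G(y)\ne0$, a minimizing $s$ is a foot, hence equivalent to $a_0$, and so $G$ has a local maximum at $y$. There are only countably many local maximum values, since each is the maximum over some member of a countable base. Thus the continuous function $G$ takes countably many values on the connected set $V$, and is constant.

Shrinking $I$ to a point shows that $F(s,y)/F(a_0,y)$ is independent of $y\in V$. This holds for $0<s<1$, and by continuity at the ends. So (II) holds for arches carrying a tent.

Finally let $[p,q]$ be any proper arch at $y_0$, rescaled to have equal end values $\lambda_0$. Choose $r\in(0,1)$ and a connected neighborhood $W$ of $y_0$ on which $F(r,\cdot)\ne0$. The intervals $[a(r,\lambda),b(r,\lambda)]$ carry tents and exhaust $(0,1)$ as $\lambda\downarrow\lambda_0$. Carrying a tent is unaffected by a positive factor, so Lemma 2 applies to each of them, with $z=x(r)$ and the same $W$. By continuity (4) holds on $[p,q]\times W$. q.e.d.

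**Theorem 2.** *Every admissible kernel satisfies $A_3$.*

**Proof.** The transposed kernel is also admissible, so by Lemmas 6 and 8 only (III) remains. Let $[p,q]$ be an arch at $y_0$ and put $f=c(\cdot,y_0)$. After rescaling, let $f(p)=\sigma=\pm1$ and $f(q)=0$. Suppose $c(q,y_1)>0$ for some $y_1$, which is then independent of $y_0$.

Take $C=\operatorname{cone}(p,q)$ and $D=\operatorname{cone}(y_0,y_1)$. Let $\ell$ and $\psi_K$ be linear, with

$$\ell(p)=\sigma,\quad \ell(q)=0,\qquad \psi_K(\alpha y_0+\beta y_1)=\sigma\alpha+K\beta,$$

and put $\phi_\varepsilon=\ell+\varepsilon|x|$.

For small $\varepsilon\ge0$ and large $K$ this pair satisfies $A_2$ on $C\times D$. Indeed, $q\notin N$ there. If $\sigma=1$, then $N=\{0\}$ and $\psi_K$ is positive. If $\sigma=-1$, then $\ell<0$ off the ray of $q$, and $\psi_K\le0$ only in directions near $y_0$, where $c(p,\cdot)<0$. So solutions exist on $C\times D$.

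*Case 1: $f$ vanishes on a subsegment $[z,q]$, $z\ne q$.* Then $\sigma=-1$. Fix $\varepsilon>0$ so small that $C\cap\{\phi_\varepsilon\ge0\}\subset\operatorname{cone}(z,q)$. The dual feasible set is closed, and the constraint at $q$ excludes the whole ray $R_+y_0$.

For large $K$, $\psi_K$ is positive on this set. Otherwise there would be feasible points whose directions tend to that of $y_0$. They would be bounded by the constraint at $p$, and would have a limit point on the excluded ray.

Hence a solution $(x,y)$ has $\phi_\varepsilon(x)>0$, so that $f(x)=0$. But feasibility of $x$ requires $f(x)\le\psi_K(y_0)=-1$.

*Case 2: there are points $z_k\to q$ of the segment with $f(z_k)\ne0$.* By Lemma 6, $f(z_k)$ has sign $\sigma$. Fix an interior point $z$ with $f(z)\ne0$. The chords of $f$ over $[p,z_k]$ converge to $\ell$. For large $k$ they cut off proper arches at $z$, one of whose ends tends to $q$. Passing to the limit in (4) gives $c(q,y)=0$ for all $y$ near $y_0$.

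Consequently there is an $\eta>0$ such that, for every $\varepsilon>0$, all dual feasible points have $\beta\ge\eta\alpha$. Fix a large $K$ and let $\varepsilon\downarrow0$. Apply Lemma 1 with $C$ and $D$ regarded as two-dimensional orthants. It gives a dual minimizer $y=\alpha y_0+\beta y_1$ for $(\ell,\psi_K)$ with $\beta\ge\eta\alpha$. Since $y_0$ is feasible for $\ell$, we have $\psi_K(y)\le\sigma$.

If $\sigma=-1$, this is impossible for $K\ge1/\eta$. If $\sigma=1$, the constraint $c(p,y)\ge1$ and the inequality $\beta\ge\eta\alpha$ bound $\beta$ below by a positive number independent of $K$. Then $\psi_K(y)>1$ for large $K$, a contradiction. q.e.d.

We can now say how far the bilinear form can be generalized when it is not allowed to degenerate. Say that $c$ *factors* on $U\times V$ if $c(x,y)=f(x)g(y)$ there; this includes the case $c=0$.

**Theorem 3.**

*i) A kernel that factors on no non-empty open set $U\times V$ is admissible if and only if it is convex-concave.*

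*ii) An admissible kernel that is real analytic on the product of the open orthants is either convex-concave or factors on all of $R^m_+\times R^n_+$.*

**Proof.** Sufficiency in (i) follows from Theorem 1. Suppose that $c$ is admissible, factors on no open set, and is not convex-concave. By transposition we may assume that convexity in $x$ fails. Then, for some vector $d$, there is a non-empty open set of pairs $(x,y)$ with $x\pm d$ in the open orthant and

$$2c(x,y)>c(x-d,y)+c(x+d,y).$$

The zero set of $c$ is nowhere dense. By Baire's theorem one such pair $(x,y_0)$ has $c(x+sd,y_0)\ne0$ for all rational $s\in[-1,1]$.

The chord over $[x-d,x+d]$ cuts off an arch. On it $c(\cdot,y_0)$ is non-zero on a dense set, with a single sign by Lemma 6. A chord joining two points of this dense set, near the ends of the arch, cuts off a proper arch $[p,q]$ in the open orthant.

Choose $0<s<s'<1$ so that $c(z,y_0)\ne0$ at $z=(1-s)p+sq$. For a small vector $h$, the segment $[p-sh,\ q+(1-s)h]$ passes through $z$ at parameter $s$. Its chord has no zero, and lies strictly below $c(\cdot,y_0)$ between the parameters $s$ and $s'$. Hence $z$ and

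$$(1-s')p+s'q+(s'-s)h$$

lie on a common proper arch. As $h$ varies, the latter points fill an open set $U$. Let $W$ be a connected neighborhood of $y_0$ on which $c(z,\cdot)\ne0$. By Theorem 2 and Lemma 2, $c$ factors on $U\times W$. This contradiction proves (i).

If $c$ is analytic and factors on an open set, the identity $c(x,y)c(x',y')=c(x,y')c(x',y)$ extends to the open orthants, and by continuity to their closures. So $c$ factors everywhere, and (ii) follows from (i). q.e.d.

For example, $\big((x_1y_1)^r+(x_2y_2)^r\big)^{1/r}$ with $r>0$ is admissible only for $r=1$. In the other direction, a product $f(x)g(y)$ satisfies $A_3$ whenever its continuous homogeneous factors are positive off the origin. Thus, for analytic kernels that are positive at non-zero arguments, the alternative in (ii) is necessary and sufficient.

Without analyticity there are admissible kernels of neither type. Let $m=n=2$, $t=y_1-y_2$, and

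$$f=x_1+2x_2,\qquad g=\max(f,\ 4x_2-x_1),\qquad c=\min(tf,\ tg).$$

This kernel is concave in $y$. Its arches occur only where $t\ne0$, and there it is locally a product with no zero for $x\ne0$. It is therefore admissible by Theorem 1, although it is neither convex-concave nor a product.

Nor do the hypotheses of Fan [2] or Sion [7] hold for its Lagrangian $\phi(x)+\psi(y)-c(x,y)$ when $\phi=|x|$. Fan's condition for the average of $(1,0)$ and $(0,1)$ would require an $x$ with $|x|\ge1$, $f(x)\le\frac32$ and $g(x)\ge\frac52$. The first two inequalities force $x_2\le x_1$, and then $g(x)=f(x)\le\frac32$. Sion's condition at $t=-1$ would require $|x|+g(x)$ to be quasi-concave, but this function equals $10$ at $(5,0)$ and $(0,2)$ and $8$ at their midpoint.
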